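# The Price of Learning Fourier Feature Pairs for Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of an HSIC independence test depends on how its kernel weights the frequencies, and recent methods learn these weights from data. We ask how many more samples a test needs than an oracle that knows the best kernel for the distribution at hand. We call the worst-case ratio the price of learning. For bounded densities on a torus, we determine this price for every family of Fourier weights, up to one logarithmic factor. For product kernels with $D$ learnable frequencies per variable it is $D^{3/8}$ up to logarithms, whereas a fixed kernel pays $D$. An explicit linear-time test pays $D^{1/2}$, and under the planted clique conjecture no polynomial-time test has a smaller exponent. For kernels that factor over $m$ blocks, the statistical exponent is $1/2-2^{-m-1}$, while the efficient exponent is $m/4$ under the hypergraph version of the conjecture. Our tests have level $\alpha$ in finite samples and need no smoothness assumption.

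## 1 Introduction

The Hilbert-Schmidt Independence Criterion (HSIC) [12] is a standard statistic for testing whether two random variables are independent. For translation-invariant kernels, it is a weighted sum of squared covariances between Fourier features. A kernel that weights the wrong frequencies can need far more samples than a well-chosen one.

Ren et al. [23] therefore propose to learn a product measure on pairs of frequencies, in time linear in the sample size. Related methods learn kernel combinations [13, 17] or deep kernels [20, 25]. Their guarantees concern validity, convergence of the training objective and consistency. They do not determine how close a learned test can come to the sample size of the best kernel.

A second direction aggregates tests over a collection of kernels [2, 3, 24]. Aggregation competes with the best member of a finite list at a logarithmic cost, which gives adaptive rates over smoothness classes. A learnable spectral measure contains exponentially many essentially different kernels, and these bounds do not identify its optimal cost.

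Our problem is also related to Gaussian signal detection. Weighted chi-square tests are known to be optimal for many specific classes [15], and [1] studies general combinatorial classes. For a constant signal planted in a submatrix, detection rates are known for all shapes [6, 16], and computational barriers are known for matrices and tensors [22, 21]. Kernel learning involves arbitrary signals with unknown signs and arbitrary families of weights.

**Contributions.**

1. We characterize the price of every family of Fourier weights, up to one logarithm (Theorem 2).
2. We compute the worst-case price of product kernels. Free Fourier weights are, up to logarithms, the hardest dictionary of a given dimension (Theorem 3).
3. We give a linear-time test that competes with all nonnegative combinations of $M$ weight vectors at price $O(M^{1/4})$ (Theorem 1).
4. For every family, we show that U-statistics of bounded order do essentially no better than aggregating polynomially many fixed kernels (Theorem 4).
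5. We show that the linear-time test has the optimal exponent among polynomial-time tests, assuming planted clique is hard (Theorem 5).

Table 1: The price with $D$ learnable frequencies per block. The middle column assumes planted clique hardness, and the last omits logarithms.

| Kernel | One fixed kernel | Polynomial time | Unrestricted |
|---|---|---|---|
| $k(x,x')\,l(y,y')$ | $D$ | $D^{1/2}$ | $D^{3/8}$ |
| Product over $m$ blocks | $D^{m/2}$ | $D^{m/4}$ | $D^{1/2-2^{-m-1}}$ |

**Outline.** Sec. 2 fixes notation and Sec. 3 defines the price. Sec. 4 gives the linear-time test. Sec. 5 states the statistical and computational limits, and Sec. 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries and Notations

We observe $n$ i.i.d. copies of $(X,Y)$ on the torus $(\mathbb R/2\pi\mathbb Z)^d$ and test $\mathcal H_0:X\perp\!\!\!\perp Y$. Fix $\alpha,\beta\in(0,1/5]$ and $\kappa\ge2$. Let $\mathcal P$ be the laws whose density with respect to the uniform law is at most $\kappa$. The marginals are unknown. A test, possibly randomized, has level $\alpha$ if it rejects with probability at most $\alpha$ under every product law.

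The coordinates are divided into $m\ge2$ blocks, each contained in $X$ or in $Y$. The product form of [23] is the case $m=2$. Each block has features $\sqrt2\cos(\omega^Tz)$ and $\sqrt2\sin(\omega^Tz)$ for finitely many nonzero integer frequencies $\omega$, distinct up to sign. Taking one feature from each block gives $N\ge4$ *feature pairs*
$$\psi_i(x,y)=f_i(x)g_i(y),$$
which are orthonormal under the uniform law.

Squares, square roots and inequalities of vectors are entrywise, $\odot$ is the entrywise product, and $\|\cdot\|$ is the Euclidean norm. Constants $c,C$ depend only on $\alpha,\beta,\kappa$. Constants $c_m,C_m$ may also depend on $m$.

**Definition 1.** *Let $\Delta_i=\mathrm{Cov}_P(f_i(X),g_i(Y))$. The dependence spectrum of $P$ is $\gamma(P)=\Delta^2$. For weights $w\in\mathbb R_+^N$, put $\mathrm{HSIC}_w(P)=\langle w,\gamma(P)\rangle$.*

For $w=u_1\otimes\cdots\otimes u_m$ this is HSIC with a product kernel. If each $u_j$ gives the same weight to the sine and cosine of a frequency, the kernel is translation-invariant and $u_j$ is its spectral measure on block $j$.

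## 3 Revisiting Kernel Learning in the Frequency Domain

A *kernel family* is any nonempty set $\mathcal W\subset\mathbb R_+^N\setminus\{0\}$. Define
$$s(\gamma)=\sup_{w\in\mathcal W}\frac{\langle w,\gamma\rangle}{\|w\|},\qquad n_{\mathcal W}(P)=\frac1{s(\gamma(P))}.$$
The next standard fact shows that, under weak dependence, $n_{\mathcal W}(P)$ is the sample size of the best kernel in $\mathcal W$ up to constants.

**Proposition 1** (Oracle Sample Size). *Let $P_n\in\mathcal P$ converge in total variation to a product law with marginal densities in $[1/\kappa,\kappa]$, and let $\sqrt n\,\Delta(P_n)\to\mu$. Consider the usual $\mathrm{HSIC}_w$ test with its asymptotic null quantile. Its limiting power is below $1-\beta$ if $\langle w,\mu^2\rangle\le c\|w\|$, and above $1-\beta$ if $\langle w,\mu^2\rangle\ge C\|w\|$.*

**Definition 2.** *A sequence of level-$\alpha$ tests pays $\rho$ if it has power at least $1-\beta$ for every $P\in\mathcal P$ and every $n\ge\rho\,n_{\mathcal W}(P)$. The infimum of the achievable $\rho$ is $\mathrm{Price}(\mathcal W)$.*

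The test may be any procedure. In particular, it need not output a member of $\mathcal W$.

Our main example is the *Fourier family* $\mathcal F(D_1,\dots,D_m)$. Block $j$ is a single coordinate with frequencies $1,\dots,D_j$, and the family consists of all products of spectral measures on these frequencies. We write $\mathcal F_m(D)$ when all $D_j=D$.

Here a fixed kernel loses a factor of order $\sqrt N\asymp D^{m/2}$. The flat kernel never loses more. Conversely, every $w$ has an entry at most $\|w\|/\sqrt N$, and the dependence may sit on that feature.

**Example.** Take a superposition of the Sinusoid models used in [23]:
$$p(x,y)=1+\theta\sum_{i\in S,\,j\in T}\pm\sin(ix)\sin(jy),\qquad |S|=k_1\ge|T|=k_2.$$
The oracle puts its weight on $S\times T$. Ignoring logarithms, three natural strategies have the following costs.

- Searching over both sets costs $\sqrt{k_1}$.
- Using a flat kernel on $X$ and searching over $T$ costs $\sqrt{Dk_2/k_1}$.
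- Using two flat kernels costs $D/\sqrt{k_1k_2}$.

At $k_1=D^{3/4}$ and $k_2=D^{1/2}$, all three equal $D^{3/8}$. Theorem 3 shows that this is the exact exponent over all alternatives and all tests.

## 4 Competing with the Best Kernel in Linear Time

### 4.1 Calibration

Group the observations into $n'=\lfloor n/2\rfloor$ disjoint couples. From a couple $(x,y),(x',y')$, form the vector $V\in\mathbb R^N$ with entries
$$\tfrac12\big(f_i(x)-f_i(x')\big)\big(g_i(y)-g_i(y')\big).$$
It has mean $\Delta$, and its law is symmetric under $\mathcal H_0$.

The *flip test* of a statistic $T(V_1,\dots,V_{n'})$ recomputes it $B=\lceil2/\alpha\rceil$ times, each time multiplying the vectors by independent random signs. It rejects if the original value exceeds all $B$ recomputed values.

### 4.2 The Test

Let $\Pi$ be the orthogonal projection onto the span of $\mathcal W$, let $M$ be its rank, and let $\lambda$ be its diagonal. Since $s(\gamma)\le\|\Pi\gamma\|$, it suffices to estimate $\|\Pi\gamma\|^2$. The resulting statistic is a decoupled relative of the Mahalanobis aggregate of [9].

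---

**Algorithm 1** The fourth-order test

1. Average the vectors $V$ over four disjoint batches of size $\lfloor n'/4\rfloor$, obtaining $A_1,\dots,A_4$.
2. Compute $T_4=\langle A_1\odot A_2,\Pi(A_3\odot A_4)\rangle$ and $T_2=\langle\lambda,A_1\odot A_2\rangle$.
3. Reject if the flip test of $T_4$ or of $T_2$ rejects.

---

**Theorem 1** (Linear-Time Test). *Algorithm 1 has level $\alpha$ and pays $CM^{1/4}$. Given the features and an orthonormal basis of the span, it takes $O(nN+NM)$ operations. For $\mathcal F_m(D)$ it pays $CD^{m/4}$ and takes $O_m(nD^m)$ operations.*

For $m=2$, the running time has the same order as one evaluation of the objective in [23].

## 5 Theoretical Results

### 5.1 The Price of an Arbitrary Family

Call a finitely supported random vector $\gamma\in\mathbb R_+^N$ *diffuse* if
$$\mathbf E\,e^{\langle a,\gamma\rangle}\le e^{1+\|a\|^2}\qquad\text{for all }a\in[0,1]^N. \tag{1}$$
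Informally, no fixed kernel is likely to see a large signal. Define
$$\sigma(\mathcal W)=\sup\{\rho:\text{ some diffuse }\gamma\text{ has }s(\gamma)\ge\rho\text{ almost surely}\}.$$

**Theorem 2** (Characterization). *For every kernel family,*
$$\frac{c\,\sigma(\mathcal W)}{\log N}\le\mathrm{Price}(\mathcal W)\le C\,\sigma(\mathcal W).$$

Condition (1) examines one kernel at a time, yet it obstructs every test. The upper bound comes from an exponential mixture of fixed-kernel statistics, of the type proposed in [3], whose mixing law may use kernels outside $\mathcal W$.

The statement is analogous to the theorem that spread measures determine thresholds up to a logarithm [11]. Our proof uses a moment recursion that relies on the nonnegativity of spectra.

### 5.2 The Price of Product Kernels

For each block $j$, let $W_j$ be a linear space of weight vectors of dimension $D_j$. For instance, it may be spanned by $D_j$ translation-invariant base kernels. The associated *product family* consists of all $u_1\otimes\cdots\otimes u_m$ with $u_j\in W_j$ nonnegative and nonzero.

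**Theorem 3** (Product Kernels). *Let $D_1\ge\dots\ge D_m\ge1$ and*
$$R=D_1^{1/4}D_2^{1/8}\cdots D_m^{1/2^{m+1}}.$$
*Every product family with these dimensions satisfies*
$$\mathrm{Price}(\mathcal W)\le C_mR\,(\log 3D_1)^{1+m/2}.$$
*Conversely, $\mathrm{Price}(\mathcal F(D_1,\dots,D_m))\ge c_mR$.*

The upper bound does not depend on how many frequencies the base kernels use. In particular,
$$cD^{3/8}\le\mathrm{Price}(\mathcal F_2(D))\le CD^{3/8}(\log3D)^2.$$

### 5.3 Computational Limits

We first measure what aggregation can achieve. For $K\ge1$, let $\tau_K(\mathcal W)$ be the infimum of the $\rho$ for which some law $\nu$ on nonnegative unit vectors satisfies
$$\nu\{a:\langle a,\gamma\rangle\ge1\}\ge1/K\qquad\text{for all }\gamma\ge0\text{ with }s(\gamma)\ge\rho.$$

A statistic has *order $r$* if it is a sum of square-integrable functions, each depending on at most $r$ observations. This is the samplewise degree of [4]. A subscript $0$ refers to the uniform law.

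**Theorem 4** (Low Order Versus Aggregation). *For every kernel family the following hold.*

*(a) A test that aggregates $O(K)$ kernels, drawn independently of the data, pays $C\tau_K(\mathcal W)\log(2K)$.*

*(b) Let $r\ge1$, $K=2N^r$ and $0<\rho<\tau_K(\mathcal W)$. For all large $n$ and every statistic $T$ of order $2r$, some $P\in\mathcal P$ with uniform marginals satisfies*
$$n\ge\frac{\rho}{10}\,n_{\mathcal W}(P)\qquad\text{and}\qquad\mathbf E_PT-\mathbf E_0T\le\frac14\sqrt{\mathrm{Var}_0T}.$$

For general polynomial-time tests we use the following assumption. For $m=2$ it is the planted clique conjecture. For $m\ge3$ it is the hypergraph version [21].

**Conjecture $\mathrm{PC}_m$.** *Fix $\epsilon\in(0,1/2)$. Consider the random $m$-uniform hypergraph on $v$ vertices with edge probability $1/2$, with or without a clique planted on $\lceil v^{1/2-\epsilon}\rceil$ random vertices. No randomized polynomial-time algorithm distinguishes the two with error probabilities summing to at most $0.45$ for all large $v$.*

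**Theorem 5** (Computational Barrier). *Fix $m\ge2$.*

*(a) Unconditionally, $\tau_K(\mathcal F_m(D))\ge c_mD^{m/4}/(\log2K)^{m/2}$.*

*(b) Under $\mathrm{PC}_m$, for every $\eta>0$, no test running in time polynomial in $n$ and $D$ pays $D^{m/4-\eta}$ on $\mathcal F_m(D)$ for all large $D$.*

## 6 Conclusion

We determined, up to a logarithm, the cost of competing with the best kernel in any family of Fourier weights. For product kernels the statistical exponent stays below $1/2$ for every number of blocks. Under planted clique hardness, the efficient exponent is $m/4$, and a linear-time test attains it without using the product structure. The linear growth of the exponent with the number of blocks is therefore a computational effect.

## References

[1] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 2010.

[2] M. Albert, B. Laurent, A. Marrel, A. Meynaoui. Adaptive test of independence based on HSIC measures. *Ann. Statist.*, 2022.

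[3] F. Biggs, A. Schrab, A. Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. *NeurIPS*, 2023.

[4] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

[5] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[6] C. Butucea, Y. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.

[7] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[8] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[9] A. Chatterjee, B. Bhattacharya. Boosting the power of kernel two-sample tests. *Biometrika*, 2025.

[10] L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

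[11] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Ann. Math.*, 2021.

[12] A. Gretton et al. A kernel statistical test of independence. *NeurIPS*, 2007.

[13] A. Gretton et al. Optimal kernel choice for large-scale two-sample tests. *NeurIPS*, 2012.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[15] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[16] P. Knight, J. Chhor. Minimax optimal submatrix detection: Sharp non-asymptotic rates. arXiv:2605.09569, 2026.

[17] J. Kübler, W. Jitkrittum, B. Schölkopf, K. Muandet. Learning kernel tests without data splitting. *NeurIPS*, 2020.

[18] G. Last, M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields*, 2011.

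[19] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[20] F. Liu et al. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.

[21] Y. Luo, A. Zhang. Tensor clustering with planted structures: Statistical optimality and computational limits. *Ann. Statist.*, 2022.

[22] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

[23] Y. Ren, Y. Xia, H. Zhang, J. Guan, S. Zhou. Efficiently learning significant Fourier feature pairs for statistical independence testing. *NeurIPS*, 2024.

[24] A. Schrab, I. Kim, B. Guedj, A. Gretton. Efficient aggregated kernel tests using incomplete U-statistics. *NeurIPS*, 2022.

[25] N. Xu, F. Liu, D. Sutherland. Learning representations for independence testing. *TMLR*, 2026.

# Appendix

Appendix A relates independence testing to a Gaussian problem, in both directions. Appendices B–G prove the results in order. Throughout, $G$ is a standard Gaussian vector, $\varepsilon$ is a vector of independent random signs, and a prime on a random vector denotes an independent copy.

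## A Auxiliary Lemmas

We use three standard facts.

First, for bounded $F$,
$$\log\int e^Fd\nu=\max_q\{\mathbf E_qF-\mathrm{KL}(q\|\nu)\}. \tag{2}$$

Second, let $\mu=\varepsilon\odot\sqrt x$ with $x\ge0$ random and independent of $\varepsilon$. The chi-square divergence of the law of $G+\mu$ from that of $G$ satisfies [15]
$$1+\chi^2=\mathbf E\prod_i\cosh\sqrt{x_ix_i'}\le\mathbf E\,e^{\langle x,x'\rangle/2}. \tag{3}$$

Third, the overlap of two independent uniform $k$-subsets of $\{1,\dots,D\}$ is dominated in convex order by a binomial variable with the same mean [14, Theorem 4]. It is therefore dominated by a Poisson variable with mean $k^2/D$.

### A.1 The Flip Test

**Lemma 1.** *Every flip test has level $\alpha/2$. For $P\in\mathcal P$,*
$$\mathbf EVV^T\preceq4\kappa^2I,\qquad n_{\mathcal W}(P)\ge1/(4\kappa^2).$$
*A flipped sample is i.i.d. with mean zero and the same second moment as $V$. If $\mathbb P(T\le z)\le\delta$ and $\mathbb P(T^{\rm flip}>z)\le\delta$ for some $z$, the Type II error is at most $(B+1)\delta$.*

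*Proof.* Under $\mathcal H_0$, exchanging $y$ and $y'$ preserves the law of a couple and negates $V$. The $B+1$ values of $T$ are thus exchangeable, which gives the level.

For a unit vector $a$, put $h=\langle a,\psi\rangle$. Then
$$2\langle a,V\rangle=h(x,y)+h(x',y')-h(x,y')-h(x',y).$$
Each argument has density at most $\kappa^2$, so each term has $L^2$ norm at most $\kappa$. This proves the moment bound. It follows that $s(\gamma(P))\le\|\Delta\|^2\le4\kappa^2$. The claim about flipped samples is immediate, and the last claim is a union bound. ∎

### A.2 From Gaussian Tests to Independence Tests

**Lemma 2.** *There is $\delta=\delta(\alpha,\beta)>0$ with the following property. Let $\rho\ge1$, and let $\phi:\mathbb R^N\to[0,1]$ satisfy $\mathbf E\phi(G)\le\delta$ and $\mathbf E\phi(G+\mu)\ge1-\delta$ whenever $s(\mu^2)\ge\rho$. Then $\mathrm{Price}(\mathcal W)\le C\rho$.*

*Proof.* We construct an unbiased estimator of the Gaussian power function $F(\mu)=\mathbf E\phi(G+\mu)$ whose variance is at most that of $\phi$.

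Put $\ell=n'/2$ and $\mu=\sqrt\ell\,\Delta/(2\kappa)$. Take a Poisson$(\ell)$ number of independent copies $\tilde V_t$ of $V/(2\kappa)$, and define the finite sum
$$U=\sum_{r\ge0}\ell^{-r/2}\sum_{t_1<\dots<t_r}\nabla^rF(0)[\tilde V_{t_1},\dots,\tilde V_{t_r}].$$
We claim that
$$\mathbf EU=F(\mu),\qquad\mathbf EU^2\le\mathbf E\phi(G+\mu)^2. \tag{4}$$

First replace $\phi$ by an arbitrary polynomial. The $r$-th factorial moment of the Poisson count is $\ell^r$, so $\mathbf EU$ is the Taylor expansion of $F(\mu)$.

Adding a point $v$ to the sample changes $U$ by the same statistic built from $\ell^{-1/2}\partial_vF$. Hence the expected $r$-fold difference at points $v_1,\dots,v_r$ is $\ell^{-r/2}\nabla^rF(\mu)[v_1,\dots,v_r]$.

The Poisson Fock space isometry [18, Theorem 1.1] expresses $\mathbf EU^2$ as the sum of the squared $L^2$ norms of these expected differences, taken with respect to the intensity measure and divided by $r!$. Thus
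$$\mathbf EU^2=\sum_r\frac{\mathbf E\big(\nabla^rF(\mu)[\tilde V_1,\dots,\tilde V_r]\big)^2}{r!}\le\sum_r\frac{\|\nabla^rF(\mu)\|^2}{r!}=\mathbf E\phi(G+\mu)^2.$$
The inequality uses $\mathbf E\tilde V\tilde V^T\preceq I$. The last equality is Parseval's identity for Hermite polynomials.

For bounded $\phi$, choose polynomials converging to $\phi$ in $L^2$ of the measure $\mathcal N(0,I)+\mathcal N(\mu,I)$. Their Hermite coefficients at zero converge, so their statistics converge pointwise to $U$. By (4) applied to differences, they also converge in $L^2$. This proves (4).

If $n\ge C\rho\,n_{\mathcal W}(P)$, then $s(\mu^2)\ge\rho$. So $U$ has mean at least $1-\delta$ and variance at most $\delta$. On a flipped sample, (4) with $\mu=0$ shows that its mean and variance are both at most $\delta$. For $\delta\le1/4$, each falls on the wrong side of $1/2$ with probability at most $16\delta$.

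Use the flip test of $U$, accepting if the Poisson count exceeds $n'$. Its Type II error is at most $16(B+1)\delta+1/\ell$. This is at most $\beta$ for small $\delta$ and large $C$, since $n_{\mathcal W}(P)\ge1/(4\kappa^2)$. ∎

### A.3 From Independence Tests to Gaussian Tests

Let $\omega_{\max}$ be the largest absolute coordinate of a frequency. Put $Q=4d\,\omega_{\max}$ and $J=Q^d$.

**Lemma 3.** *There is a randomized map, computable in time polynomial in $n$ and $J$, with the following property. If $n\ge CJ^3(1+\|\mu\|)^2$, it turns $G+\mu$ into a sample within total variation $0.01$ of $n$ i.i.d. draws from a law $P_\mu\in\mathcal P$. The law $P_0$ is uniform, and $\gamma(P_\mu)\ge\mu^2/(8n)$.*

*Consequently, if a finitely supported prior on $\{\mu:s(\mu^2)\ge\rho\}$ has $\chi^2\le1/3$, then $\mathrm{Price}(\mathcal W)\ge\rho/8$.*

*Proof.* Divide the torus into $J$ equal cubes with centers $z_t$. On cube $t$, let $P_\mu$ have density $1+\langle\mu,\psi(z_t)\rangle/\sqrt{2n}$.

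Since $Q>2\omega_{\max}$, the matrix $\Psi_{ti}=\psi_i(z_t)/\sqrt J$ has orthonormal columns, and both marginals of $P_\mu$ are uniform. The condition on $n$ keeps the density in $[1/2,3/2]$.

Averaging $\psi_i$ over a cube multiplies its central value by
$$c_i=\prod_{l=1}^d\frac{\sin(\pi\omega_l/Q)}{\pi\omega_l/Q}\ge\frac12,$$
where $\omega$ is its frequency vector and $0/0$ is read as $1$. Thus $\Delta_i=c_i\mu_i/\sqrt{2n}$, which gives the bound on $\gamma(P_\mu)$.

To produce the sample, form
$$Z=\Psi(G+\mu)+(I-\Psi\Psi^T)\tilde G\sim\mathcal N(\Psi\mu,I_J)$$
with a fresh standard Gaussian $\tilde G$. Put $\ell=2n/J$. In cube $t$, place uniform points whose number is the nonnegative integer nearest to $\ell+\sqrt\ell Z_t$. Output $n$ of all these points in random order, or an arbitrary sample if there are too few.

A Poisson process of intensity $2nP_\mu$ has independent counts with means $\ell_t=\ell+\sqrt\ell(\Psi\mu)_t$. A Poisson$(\ell_t)$ variable is within total variation $C/\sqrt{\ell_t}$ of a rounded $\mathcal N(\ell_t,\ell_t)$ variable. This is the Poisson limit of the bound for Bernoulli sums in [10, Theorem 7.1]. Replacing the variance $\ell_t$ by $\ell$ costs at most $C\|\mu\|/\sqrt\ell$. The process has fewer than $n$ points with probability at most $2/n$. The total error is therefore at most
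$$CJ(1+\|\mu\|)/\sqrt\ell+2/n\le0.01.$$

For the last claim, suppose a test pays $\rho/8$, and apply it to this sample with $n$ large. As $n_{\mathcal W}(P_\mu)\le8n/\rho$, we obtain a Gaussian test whose errors sum to at most $0.42$. Every such test has errors summing to at least $1-\sqrt{\chi^2}/2>0.7$, a contradiction. ∎

## B Proof of Proposition 1

By the central limit theorem, $\sqrt n$ times the empirical cross-covariance converges to $\mathcal N(\mu,\Sigma)$. Here $\Sigma$ is the tensor product of the two feature covariance matrices, so $\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I$.

After diagonalizing and rescaling, the limiting statistic is $Q_1=\sum_ib_i(G_i+\eta_i)^2$ with $b\ge0$ and $\|b\|=1$. The number $t=\langle b,\eta^2\rangle$ is within a factor $\kappa^2$ of $\langle w,\mu^2\rangle/\|w\|$. The null limit is $Q_0=\sum_ib_iG_i^2$.

We have $\mathbf E(Q_1-Q_0)^2\le t^2+4t$. The Carbery–Wright inequality [7] gives $\mathbb P(|Q_0-z|\le\epsilon)\le C\sqrt\epsilon$ for all $z$. The power is thus at most
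$$\alpha+C\sqrt\epsilon+(t^2+4t)/\epsilon^2,$$
which is below $1-\beta$ for suitably small $\epsilon$ and $t$.

Conversely, the null quantile is at most $\mathbf EQ_0+\sqrt{2/\alpha}$. The variable $Q_1$ has mean $\mathbf EQ_0+t$ and variance at most $2+4t$. Chebyshev's inequality finishes the proof. ∎

## C Proof of Theorem 1

The level follows from Lemma 1. The running time is immediate, noting that for $\mathcal F_m(D)$ the projection only averages groups of $2^m$ entries.

The batch means have covariance at most $vI$, where $v=4\kappa^2/\lfloor n'/4\rfloor$. Put $\gamma=\gamma(P)$, $S=\|\Pi\gamma\|$ and $h=\langle\lambda,\gamma\rangle$. Then $\mathbf ET_4=S^2$ and $\mathbf ET_2=h$.

Write each $A_t$ as $\Delta$ plus a centered vector and expand. The terms are uncorrelated. A term with $j\ge1$ centered factors has variance at most $v^j$ times the squared norm of its coefficient tensor. For $T_4$, these squared norms are as follows.

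- With one centered factor: $\sum_i\gamma_i(\Pi\gamma)_i^2\le S^2h$, since $(\Pi\gamma)_i^2\le\lambda_iS^2$.
- With two on the same side of $\Pi$: $S^2$.
- With two on opposite sides: $\sum_{i,l}\gamma_i\gamma_l\Pi_{il}^2\le h^2$, since $\Pi_{il}^2\le\lambda_i\lambda_l$.
- With three: $h$.
- With four: $M$.

Together with $0\le\lambda\le1$ and $\sum_i\lambda_i=M$, this gives
$$\mathrm{Var}\,T_4\le4vS^2h+v^2(2S^2+4h^2)+4v^3h+v^4M,\qquad\mathrm{Var}\,T_2\le2vh+v^2M.$$
The flipped statistics have mean zero and variances at most $v^4M$ and $v^2M$.

Fix a large $C_1$. If $h\ge C_1v\sqrt M$, the variances of $T_2$ and $T_2^{\rm flip}$ are at most $3h^2/C_1$. Chebyshev's inequality and Lemma 1 with $z=h/2$ give power $1-\beta$.

Otherwise $h<C_1v\sqrt M$. The assumption $n\ge CM^{1/4}n_{\mathcal W}(P)$ gives $S\ge C_2vM^{1/4}$, where $C_2$ can be made as large as we wish. The variances of $T_4$ and $T_4^{\rm flip}$ are then at most
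$$S^4\left(\frac{4C_1+2}{C_2^2}+\frac{(2C_1+1)^2}{C_2^4}\right).$$
Apply Chebyshev's inequality and Lemma 1 with $z=S^2/2$. ∎

## D Proof of Theorem 2

The constant vector $2w/\|w\|$ is diffuse, so $\sigma\ge2$. Applying (1) to the coordinate vectors shows that $\sigma<\infty$.

**Upper bound.** Let $\rho=2\sigma$, and take any finite set of spectra with $s(\gamma)\ge\rho$. No law on this set is diffuse. By the minimax theorem, some law $\nu$ on $[0,1]^N$ satisfies
$$\int e^{\langle a,\gamma\rangle-\|a\|^2}d\nu(a)\ge e \tag{5}$$
for every $\gamma$ in the set. These are closed conditions on a weakly compact set of laws. Hence a single $\nu$ satisfies (5) for all $\gamma\ge0$ with $s(\gamma)\ge\rho$.

Take $\delta$ from Lemma 2. Given $Z=G+\mu$, reject when
$$E=\int\exp\Big(\tfrac14\langle a,Z^2-\mathbf 1\rangle-\|a\|^2\Big)d\nu(a)\ge1/\delta.$$
For $0\le x\le1/4$ we have $\mathbf Ee^{x(G_1^2-1)}\le e^{2x^2}$. So $E$ has null mean at most one, and the Type I error is at most $\delta$.

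Now let $\mu^2=C\gamma$ with $s(\gamma)\ge\rho$. By (2) and (5), some law $q$ with mean $\bar a$ satisfies
$$t:=\langle\bar a,\gamma\rangle\ge1+\mathbf E_q\|a\|^2+\mathrm{KL}(q\|\nu).$$
Using (2) again, $\log E\ge\frac14\langle\bar a,Z^2-\mathbf 1\rangle-t$. The inner product has mean $Ct$ and variance
$$2\|\bar a\|^2+4\langle\bar a^2,\mu^2\rangle\le(2+4C)t.$$
For large $C$ it exceeds $Ct/2$ with probability at least $1-\delta$, and then $\log E\ge C/8-1\ge\log(1/\delta)$. Lemma 2 gives the upper bound.

**Lower bound.** Let $\gamma$ be diffuse with $s(\gamma)\ge\sigma/2$, and put $H=2+\log(2N)$. By (1), $\mathbb P(\gamma_i>H)\le1/(2N)$. Condition on $\max_i\gamma_i\le H$, an event of probability at least $1/2$, and put $x=\gamma/H\in[0,1]^N$. Then
$$\mathbf Ee^{H\langle a,x\rangle}\le e^{2+\|a\|^2}\qquad(a\in[0,1]^N).$$

For a tuple $I\in\{1,\dots,N\}^r$, let $x_I$ be the product of the corresponding entries of $x$. Define
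$$p_I=\mathbf Ex_I,\qquad y_I=\frac{\mathbf E[x_Ix]}{p_I}\in[0,1]^N,\qquad M_r=\mathbf E\langle x,x'\rangle^r=\sum_Ip_I^2,$$
omitting tuples with $p_I=0$. Then
$$M_{r+1}=\sum_Ip_I^2\|y_I\|^2. \tag{6}$$

Since $0\le x_I\le1$, the ratio $x_I/p_I$ is a probability density bounded by $1/p_I$. Jensen's inequality under this density gives
$$e^{H\langle a,y_I\rangle}\le e^{2+\|a\|^2}/p_I.$$
Taking $a=y_I$, we obtain
$$(H-1)\|y_I\|^2\le2+\log(1/p_I).$$

The function $p^2(2+\log(1/p))$ increases on $(0,1]$. Splitting the sum (6) according to whether $p_I\ge N^{-r}$ therefore gives
$$M_{r+1}\le\frac{2+r\log N}{H-1}(M_r+1)\le(r+1)(M_r+1).$$
As $M_0=1$, induction gives $M_r\le2^rr!$.

Take the prior $\mu=\varepsilon\odot\sqrt{x/2}$. By (3),
$$1+\chi^2\le\sum_r\frac{M_r}{8^rr!}\le\frac43.$$
Since $s(\mu^2)\ge\sigma/(4H)$, Lemma 3 gives $\mathrm{Price}(\mathcal W)\ge\sigma/(32H)$. ∎

## E Proof of Theorem 3

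### E.1 Upper Bound

We bound $\sigma$ and apply Theorem 2. The argument combines a change of density in the spirit of [19] with Gaussian perturbation as used in PAC-Bayesian bounds [8].

Put $D=D_1$, $L=\log(3D)$ and $\zeta=\sqrt{2\log D}$. Let $\lambda_j$ be the diagonal of the projection onto $W_j$, and let $b_j=\sqrt{\lambda_j/D_j}$, a unit vector. Every unit $u\in W_j$ satisfies $u^2\le\lambda_j$. A standard Gaussian vector $\xi_j$ in $W_j$ has entrywise variances $\lambda_j$. Define
$$\mathrm{clip}_j(z)=\min\{1,(z-\zeta\sqrt{\lambda_j})_+\},\qquad H_j=\{i:\lambda_j(i)>1/D\}.$$
Note that $|H_j|\le D^2$.

**Step 1: a mixing law.** Let $\nu_j$ be the equal mixture of three laws:

- the point mass at $b_j$;
- the law of $\mathrm{clip}_j(\xi_j)$;
- the law of the indicator of the set formed by $r$ independent uniform draws from $H_j$, with $r$ uniform on $\{1,\dots,D\}$. If $H_j$ is empty, use $b_j$ instead.

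Let $\nu$ be the law of $2^{-l}a_1\otimes\cdots\otimes a_m$. Here $l$ and the $a_j\sim\nu_j$ are independent, and $l\ge0$ has probabilities $2^{-l-1}$.

Given a diffuse random vector, integrate (1) against $e^{-\|a\|^2}d\nu(a)$. Some point $\gamma$ of its support satisfies $\int e^{\langle a,\gamma\rangle-\|a\|^2}d\nu\le e$. By (2),
$$\langle\mathbf E_qa,\gamma\rangle\le1+\mathbf E_q\|a\|^2+\mathrm{KL}(q\|\nu)\qquad\text{for every }q. \tag{7}$$
It suffices to bound $s(\gamma)$ for this $\gamma$.

**Step 2: products of atoms.** Call $z$ an *atom of size* $\theta\ge1$ for block $j$ if $z=\mathbf E_qa/\theta$ for a law $q$ with
$$\mathbf E_q\|a\|^2\le4\theta^2,\qquad\mathrm{KL}(q\|\nu_j)\le3\theta^2L.$$
The vector $b_j$ is an atom of size one. For $S\subset H_j$ with $1\le|S|\le D$, the vector $\mathbf 1_S/\sqrt{|S|}$ is an atom of size $\sqrt{|S|}$, because $\nu_j(\{\mathbf 1_S\})\ge D^{-1-2|S|}/3$.

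Let $z_1,\dots,z_m$ be atoms with sizes $\theta_j\le t\le\sqrt D$, and put $\theta=\max_j\theta_j$. Choose $l\ge0$ with $\theta/2\le2^{-l}\prod_j\theta_j\le\theta$, so that $l\le C_mL$. Apply (7) to the law of $2^{-l}\bigotimes_ja_j$, with independent factors drawn from the laws defining the atoms. The right side is at most
$$1+4^m\theta^2+3m\theta^2L+(l+1)\log2.$$
Therefore
$$\langle z_1\otimes\cdots\otimes z_m,\gamma\rangle\le C_m\,tL. \tag{8}$$

**Step 3: approximation by atoms.** Let $u\in W_j$ be a nonnegative unit vector and let $1\le t\le\sqrt D$. We claim that
$$v=\Big(u-\frac{(\zeta+1)\sqrt{D_j}}{t}\,b_j\Big)_+ \tag{9}$$
is bounded entrywise by a nonnegative combination of atoms of size at most $t$, with total coefficient at most $1+\sqrt L$.

Put $a=\mathrm{clip}_j(\xi_j+tu)$. By data processing, its law has divergence at most $\log3+t^2/2$ from $\nu_j$. Moreover,
$$a\le tu+(\xi_j-\zeta\sqrt{\lambda_j})_+,\qquad\mathbf E\|(\xi_j-\zeta\sqrt{\lambda_j})_+\|^2\le D_je^{-\zeta^2/2}\le1.$$
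Thus $\mathbf E\|a\|^2\le4t^2$, and $\mathbf Ea/t$ is an atom of size $t$.

Clipping is 1-Lipschitz, so $\mathbf Ea\ge\min\{1,tu\}-(\zeta+1)\sqrt{\lambda_j}$. Hence
$$v\le\mathbf Ea/t+u\odot\mathbf 1_{\{u>1/t\}}.$$

The last term has fewer than $t^2$ nonzero entries, all in $H_j$. Order them as $u_{(1)}\ge u_{(2)}\ge\cdots$. Summation by parts writes the term as a nonnegative combination of the normalized indicators of its $r$ largest entries. By Cauchy–Schwarz, the total coefficient is
$$\sum_ru_{(r)}(\sqrt r-\sqrt{r-1})\le\Big(\sum_{r\le D}\frac1r\Big)^{1/2}\le\sqrt L.$$
This proves the claim.

**Step 4: induction over blocks.** Fix nonnegative unit vectors $u_j\in W_j$. For a set $A$ of blocks, let
$$s_A=\Big\langle\bigotimes_{j\in A}u_j\otimes\bigotimes_{j\notin A}b_j,\ \gamma\Big\rangle.$$
Let $R_A$ be the expression $R$ formed from the dimensions in $A$, with $R_\emptyset=1$. The decreasing order maximizes that expression among all orders. Hence
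$$1\le R_A\le\sqrt D,\qquad R_A^2\ge\sqrt{D_j}\,R_{A\setminus\{j\}}\quad(j\in A). \tag{10}$$

We prove by induction that $s_A\le C_mR_AL^{1+|A|/2}$, allowing the constant to grow at each of the $m$ steps. For $A=\emptyset$ this is (8).

Otherwise take $t=R_A$ and define $v_j$ by (9). Since $0\le v_j\le u_j$, replacing the factors one at a time gives
$$s_A\le\Big\langle\bigotimes_{j\in A}v_j\otimes\bigotimes_{j\notin A}b_j,\gamma\Big\rangle+\sum_{j\in A}\frac{(\zeta+1)\sqrt{D_j}}{R_A}\,s_{A\setminus\{j\}}.$$
By Steps 2 and 3, the first term is at most $C_m(1+\sqrt L)^{|A|}R_AL$. By the induction hypothesis and (10), the sum is at most $C_mR_AL^{1+|A|/2}$.

Taking $A$ to be the set of all blocks gives $\sigma\le C_mRL^{1+m/2}$. ∎

### E.2 Lower Bound

Define $k_{m+1}=1$ and $k_j=\lfloor\sqrt{D_jk_{j+1}}\rfloor$. Backward induction, with $\lfloor x\rfloor\ge x/2$ for $x\ge1$, gives
$$1\le k_j\le D_j,\qquad k_j^2/D_j\le k_{j+1},\qquad k_1\ge R^2/4.$$

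Let $S_j$ be independent uniform $k_j$-subsets of $\{1,\dots,D_j\}$. Let $x$ equal $\theta$ on the all-sine features with frequencies in $S_1\times\cdots\times S_m$, and zero elsewhere. Choose $\theta$ so that $\theta^2\prod_jk_j=2^{-m-1}k_1$. The product kernel that is flat on the sets $S_j$ gives
$$s(x)\ge2^{-m/2}\theta\Big(\prod_jk_j\Big)^{1/2}\ge c_mR.$$

Let $O_j=|S_j\cap S_j'|$, and define
$$F_j(t)=\mathbf E\exp\Big(t\,k_j\prod_{i\ge j}\frac{O_i}{k_i}\Big),\qquad F_{m+1}(t)=e^t.$$
For $y,t\in[0,1]$, the Poisson comparison gives
$$\mathbf Ee^{tyO_j}\le\exp\big(k_{j+1}(e^{ty}-1)\big)\le e^{2tk_{j+1}y}.$$
Conditioning on the later overlaps yields $F_j(t)\le F_{j+1}(2t)$. By (3), the prior $\mu=\varepsilon\odot\sqrt x$ has
$$1+\chi^2\le F_1(2^{-m-2})\le e^{1/4}<4/3.$$
Lemma 3 completes the proof. ∎

## F Proof of Theorem 4

**(a)** Considering multiples of $w/\|w\|$ shows that $\tau_K\ge1$. Choose $\nu$ for $\rho=2\tau_K$, and draw $\lceil K\log(2/\beta)\rceil$ kernels from it. With probability at least $1-\beta/2$, one of them satisfies
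$$\langle a,\gamma(P)\rangle\ge1/(\rho\,n_{\mathcal W}(P)).$$

Split the vectors $V$ into $\lceil C\log(2K)\rceil$ pairs of equal batches. For each kernel, take the median over these pairs of $\langle a,A\odot A'\rangle$, where $A,A'$ are the batch means. Let $T$ be the largest median.

As in Appendix C, each term has mean $\langle a,\gamma(P)\rangle$ and variance at most $2v\langle a,\gamma(P)\rangle+v^2$, where $v\le C\log(2K)/n$. Its flipped version has mean zero and variance at most $v^2$.

At the stated sample size, with a large enough constant, the good kernel has mean at least $40v$. Each of its terms then exceeds $20v$ with probability at least $3/4$. Each flipped term does so with probability at most $1/4$. Hoeffding's inequality, a union bound over the kernels, and Lemma 1 with $z=20v$ finish the proof.

**(b)** For every $\nu$, some $x\ge0$ with $s(x)\ge\rho$ has $\nu\{a:\langle a,x\rangle\ge1\}<1/K$. This condition is open in $\nu$, so by compactness finitely many $x$ suffice. The minimax theorem gives a law on them with $\mathbb P(\langle a,x\rangle\ge1)\le1/K$ for every nonnegative unit $a$.

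Condition on $x\in[0,1]^N$, which has probability at least $1-N/K\ge1/2$. The bound becomes $2/K$.

Use the notation of (6). Choosing $a$ parallel to $y_I$ gives
$$p_I\|y_I\|=\mathbf E[x_I\langle a,x\rangle]\le p_I+2\sqrt N/K.$$
By (6) and the triangle inequality, $\sqrt{M_{j+1}}\le\sqrt{M_j}+N^{-r/2}$ for $j<r$. Hence $M_j\le4$ for $j\le r$.

Let $P_\theta$ have density $1+\langle\theta,\psi\rangle$, where $\theta=\varepsilon\odot\sqrt{x/(10n)}$. For large $n$ this law lies in $\mathcal P$. It has uniform marginals, and $n_{\mathcal W}(P_\theta)\le10n/\rho$.

Project the averaged likelihood ratio onto the centered statistics of order $2r$. Expanding the product over observations shows that the projection has squared norm
$$\sum_{l=1}^{2r}\binom nl\mathbf E\langle\theta,\theta'\rangle^l\le\sum_{j=1}^r\frac{(2j-1)!!}{(2j)!}\,\frac{M_j}{100^j}\le4(e^{1/200}-1)<\frac1{16}.$$
Here the odd moments vanish, and the even moments of the sign sums are bounded by Gaussian ones. By Cauchy–Schwarz, the average of $\mathbf E_{P_\theta}T-\mathbf E_0T$ is at most $\frac14\sqrt{\mathrm{Var}_0T}$. Some $\theta$ therefore satisfies the claim. ∎

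## G Proof of Theorem 5

**(a)** Take $x$ as in Appendix E.2, now with all $k_j=\lfloor\sqrt D\rfloor$. Put $r=\lceil\log K\rceil+1$ and $\theta=e^{-1}r^{-m/2}$. The overlaps have mean at most one, so the Poisson comparison gives $\mathbf EO_j^r\le r^r$. For every nonnegative unit $a$,
$$\mathbf E\langle a,x\rangle^r\le\|\mathbf Ex^{\otimes r}\|=\big(\mathbf E\langle x,x'\rangle^r\big)^{1/2}\le(\theta r^{m/2})^r<1/K.$$
By Markov's inequality and averaging, every $\nu$ gives $\{a:\langle a,x\rangle\ge1\}$ mass below $1/K$ for some such $x$. Each of these vectors has $s(x)\ge2^{-m/2}\theta\lfloor\sqrt D\rfloor^{m/2}$, which proves (a).

**(b)** As in [5], we ignore the rounding of real numbers to polynomially many bits. We may assume $\eta<1/2$. Put $\epsilon=\eta/m$.

Given a hypergraph on $v$ vertices, take $m$ disjoint groups of $D=\lfloor v/m\rfloor$ vertices. The edges with one vertex in each group form an array of $D^m$ bits. Without a clique these bits are independent and fair. With a clique they equal one on a product $S_1\times\cdots\times S_m$ and are independent and fair elsewhere. With probability tending to one, $|S_j|\ge c_mD^{1/2-\epsilon}$ for all $j$.

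We convert the bits to Gaussians as in [22, 5]. Let $\varphi_\theta$ be the $\mathcal N(\theta,1)$ density, with $\theta=c_m/\sqrt{\log D}$. Replace a one by a draw from $\varphi_\theta$. Replace a zero by a draw from the density proportional to $(2\varphi_0-\varphi_\theta)_+$, using rejection sampling from $\varphi_0$. Each attempt succeeds with probability at least $1/2$, so $D$ attempts suffice.

The negative part of $2\varphi_0-\varphi_\theta$ has mass at most
$$\mathbb P(\theta G_1+\theta^2/2>\log2)\le D^{-2m}$$
for small $c_m$. A fair bit is thus mapped to within $O(D^{-2m})$ of $\mathcal N(0,1)$ in total variation.

Assign these values to the all-sine features, and fill the other coordinates with independent standard Gaussians. Up to total variation $o(1)$, the result is $G+\mu$. Without a clique, $\mu=0$. With a clique, $\|\mu\|^2\le D^m$ and, with probability tending to one,
$$s(\mu^2)\ge c_m\frac{D^{m/4-\eta/2}}{\log D}\ge8D^{m/4-\eta}.$$

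Apply Lemma 3 with $J=(4mD)^m$ and $n$ polynomial in $D$. In the planted case the resulting law satisfies $n\ge D^{m/4-\eta}n_{\mathcal W}(P_\mu)$. A polynomial-time test paying $D^{m/4-\eta}$ would therefore detect the clique with errors summing to at most $\alpha+\beta+0.02+o(1)\le0.45$. This contradicts $\mathrm{PC}_m$. ∎

## H Limitations

The bounds in Theorems 2 and 3 leave logarithmic gaps. They therefore do not resolve the iterated-logarithm cost of selecting a single bandwidth [2]. Theorem 5(b) is conditional.

The upper bounds use the torus only through $\mathbf EVV^T\preceq4\kappa^2I$, so they hold for any bounded features with this property. Identifying $n_{\mathcal W}$ with the oracle sample size also needs well-conditioned feature covariances. Deep kernels, which change the features themselves, are not covered.
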